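# Uniform-in-Time Coarse-Graining for Prescribed Partitions of Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which partitions of a graph carry a coarse graph with similar diffusion at all times beyond a given time $T$. For connected undirected graphs, we show that this happens exactly when diffusion for time $T$ makes all signals nearly constant on the cells. The bounds do not depend on the number of nodes, the number of cells or the slowest time scale. The criterion fails for directed graphs, and so does its analogue for unidirectional similarity.

## 1. Introduction

Koke et al. (2024) compare graphs through their diffusion flows, and show that networks with Laplace transform filters transfer between graphs whose flows are close. Their main example fuses strongly connected clusters into single nodes and sums the node and edge weights (see also Koke, 2026; Koke et al., 2026).

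A partition is often dictated by the data, for instance by the resolution of a measurement, and its cells need not be strongly connected. Summing the weights can then fail. We ask **whether any choice of weights on the given cells produces a similar graph**. The difficulty lies at long times. A few misplaced nodes are invisible at first, but fusing them creates shortcuts that can eventually dominate the flow.

Earlier error bounds concern specific constructions. Loukas (2019) gives spectral guarantees for summed weights. The framework of Post (2012) compares two operators that are both given. For Markov state models, Sarich et al. (2010) bound the error through the projection error of the slow eigenvectors, but their bound grows with time up to the slowest relaxation time. Closest to our aim, Fornace & Lindsey (2025) obtain bounds at all late times by keeping a subset of nodes and interpolating with committor functions. When their reduced model is a graph, the a priori bound involves the number of kept nodes and a trace norm. Their bound for a prescribed subspace, applied to a partition, concerns summed weights.

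**Contributions:** For connected undirected graphs, we show that a necessary condition at a single time suffices for similarity at all later times, with absolute constants (Theorem 3.2 and Corollary 3.3). The main tool removes the zeroth order term from a Poincaré inequality by discarding a set on which smooth signals are small (Theorem 3.4). Neither summed weights nor Markov state models give this guarantee, even on six nodes. Section 4 proves four limitations of the result.

## 2. Preliminaries

**Weighted graphs:** A finite graph $G$ has node set $\mathcal G$, node weights $\mu_x>0$ and edge weights $w_{xy}\ge0$. Its Laplacian is
$$(Lf)_x=\mu_x^{-1}\sum_yw_{xy}(f_x-f_y).$$
Graphs are undirected unless stated otherwise. Norms come from $\langle f,g\rangle=\sum_x\mu_x\overline{f_x}g_x$, and the energy of a signal is
$$\mathcal D(f)=\langle f,Lf\rangle=\sum_{\{x,y\}}w_{xy}|f_x-f_y|^2 .$$
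Eigenvalues are listed as $0=\lambda_0\le\lambda_1\le\cdots$. For $A\subseteq\mathcal G$, let $\mu(A)$ be its weight, $f_A$ the weighted mean of $f$ on $A$, and $V_A(f)=\sum_{x\in A}\mu_x|f_x-f_A|^2$.

**Coarse graphs:** Fix a partition of $\mathcal G$ into cells $R$. We use the intertwining operators of Koke et al. (2024):
$$(J^\downarrow f)_R=f_R,\qquad J^\uparrow u=\sum_Ru_R\mathbb 1_R .$$
Thus $J^\downarrow J^\uparrow=Id$, and $P=J^\uparrow J^\downarrow$ is the orthogonal projection onto cell-wise constant signals. A **coarse graph** $\underline G$ is any weighted graph on the cells. Its Laplacian is $\underline L$, and its error at time $t$ is
$$\eta(t)=\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\| .$$
The **summed weights** are $\underline\mu_R=\mu(R)$ and $\underline w_{RR'}=\sum_{x\in R,y\in R'}w_{xy}$.

**Filters and networks:** A Laplace transform filter is $\psi(z)=\int_0^\infty e^{-tz}\,d\hat\psi(t)$, where $\hat\psi$ is a complex measure of total variation $\|\hat\psi\|_1$. A network $\Phi(L,X)$ has layers
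$$X^\ell=\rho\Big(\sum_i\psi_i(L)X^{\ell-1}W_i^\ell+B^\ell\Big).$$
Biases are constant over the nodes, and $\rho$ is a point-wise 1-Lipschitz map with $\rho(0)=0$.

Throughout, $c,C>0$ and the constants in $\lesssim$ and $O(\cdot)$ are absolute.

## 3. Coarse-Graining via Cores

Bidirectional similarity asks that $\eta(t)$ decay quickly. On a connected graph, summed weights give $\eta(t)\to0$ for every partition, since both flows reach the same equilibrium. What matters is therefore how early $\eta$ becomes small and stays small.

**Definition 3.1.** For a graph, a partition and $T>0$, set
$$\operatorname{opt}(T)=\inf_{\underline G}\ \sup_{t\ge T}\eta(t),$$
$$\gamma(T)=\|(Id-P)e^{-TL}\|,\qquad \delta(T)=\|(Id-P)(Id+TL)^{-1/2}\| .$$

The last two quantities involve no coarse graph and only one time scale. Since $(Id-P)J^\uparrow=0$, every coarse graph has $\eta(T)\ge\gamma(T)$. The number $\delta=\delta(T)$, which also enters the hypotheses of Post (2012), is the best constant in
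$$\sum_RV_R(f)\le\delta^2\big(T\mathcal D(f)+\|f\|^2\big).\tag{1}$$

**Theorem 3.2.** Let $G$ be connected and undirected. Fix a partition and $T>0$, and put $\delta=\delta(T)$. There is a connected undirected coarse graph, depending on $T$, with the following properties.

1. For all $t>0$, we have $\eta(t)\le C\min\{1,\ \delta(1+T/t)\}$.
2. Every cell with $\langle\mathbb 1_R,e^{-TL}\mathbb 1_R\rangle>69\delta^2\mu(R)$ has node weight $\mu(R)$.
3. If $\delta\le c$, then $|\underline\lambda_i-\lambda_i|\le C\delta\lambda_i$ for every $i$ with $\lambda_i\le1/T$.

The proof is in Appendix B. The third statement gives relative accuracy for arbitrarily slow modes. If every cell satisfies the condition in the second statement, then also $\eta(t)\to0$. In general, a small uniform error is incompatible with $\eta(t)\to0$ (Theorem 4.2).

Our question now has the following answer, proved in Appendix C.

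**Corollary 3.3.** For every partition of a connected undirected graph and all $s,T>0$,
$$\gamma(T)\le\operatorname{opt}(T)\le C\min\left\{\frac1{\sqrt{\log(2/\gamma(T))}},\ \ \gamma(s)+\sqrt{\frac sT}\right\}.$$

Along any sequence of such graphs and partitions, $\operatorname{opt}(T)\to0$ therefore holds if and only if $\gamma(T)\to0$. Moreover, if some coarse graph has error $\varepsilon$ at one time $s$, then another has error at most $C\varepsilon$ at all times $t\ge s/\varepsilon^2$.

**Cores:** The term $\|f\|^2$ in (1) allows a cell to contain nodes between which diffusion is extremely slow. We show in Appendix A that such nodes can be discarded.

**Theorem 3.4.** Suppose that (1) holds on an undirected graph. There is a set $\mathcal K\subseteq\mathcal G$ such that each core $\mathcal K\cap R$ is empty or has weight at least $\mu(R)/2$, and for all $f$,
$$\sum_RV_{\mathcal K\cap R}(f)\le16\delta^2T\mathcal D(f),\qquad \|\mathbb 1_{\mathcal K^c}f\|^2\le69\delta^2\big(T\mathcal D(f)+\|f\|^2\big).$$

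The set comes from a semidefinite feasibility problem. To build $\underline G$, we attach a new node to each cell, with almost all of its edge weight going to the core, and eliminate the original nodes by Kron reduction (Dörfler & Bullo, 2013). Observing a process only on core sets is an established idea in metastability (Beltrán & Landim, 2010; Schütte et al., 2011). Theorem 3.4 supplies suitable cores without assuming metastability.

**Network Transferability:** Since $J^\uparrow$ commutes with point-wise non-linearities, the result passes to networks (Appendix C).

**Corollary 3.5.** In the setting of Theorem 3.2, let $\Phi$ have $K$ layers and Laplace transform filters. Assume $\|\hat\psi_i\|_1\le1$, $\sum_i\|W_i^\ell\|\le W$ and $\|B^\ell\|\le B$. Put
$$\beta=\max_i\int_0^\infty\min\{1,\delta(1+T/t)\}\,d|\hat\psi_i|(t).$$
Then, with a constant depending only on $K$ and $W$,
$$\|\Phi(L,X)-J^\uparrow\Phi(\underline L,J^\downarrow X)\|\le C_{K,W}\,\beta\,(\|X\|+B).$$

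For the exponential filters $e^{-kTz}$ with $k\ge1$, we have $\beta\le2\delta$.

**Example: Two Bridges in One Cell.** Take nodes $1,2,3,4$ of weight one and nodes $x,y$ of small weight $\sigma$. Form the paths $1,x,2$ and $3,y,4$ with unit edge weights, and set $w_{xy}=\sigma^2$. Let $\{x,y\}$ be a cell and all other cells be singletons. Fusing $x$ and $y$ joins two almost separate halves. Appendix D proves the following.

**Proposition 3.6.** In this example, $\operatorname{opt}(1)$ and $\delta(1)$ both have order $\sqrt\sigma$. However:

1. Every coarse graph with edges only between cells adjacent in $G$ has $\sup_{t\ge1}\eta(t)\ge\frac14-O(\sigma)$.
2. For every lag $0<\tau\le1$, the Markov state model $A_\tau=J^\downarrow e^{-\tau L}J^\uparrow$ has $\sup_{j\tau\ge1}\|e^{-j\tau L}-J^\uparrow A_\tau^jJ^\downarrow\|\ge1-o(1)$ as $\sigma\to0$.

Thus the linear dependence on $\delta$ in Theorem 3.2 is optimal, and new edges can be necessary.

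## 4. Limits of Coarse-Graining

The results of this section are proved in Appendices E–H.

**The logarithm:** No power of $\gamma(T)$ can replace the logarithmic bound in Corollary 3.3.

**Theorem 4.1.** For every large integer $d$, there is a connected undirected graph with a partition such that $\gamma(s)\le3e^{-sd/3}$ for $0<s\le1$, while $\operatorname{opt}(1)\ge c/d^2$. In particular, $\operatorname{opt}(1)\gtrsim\log^{-2}(2/\gamma(1))$.

**Node weights:** On a connected graph, $\eta(t)\to0$ forces the node weights of an undirected coarse graph to be the summed ones, up to a common factor. This can rule out a small uniform error.

**Theorem 4.2.** There are connected undirected graphs and partitions with $\delta(1)$ arbitrarily small, for which every undirected coarse graph with summed node weights has $\sup_{t\ge1}\eta(t)>\frac12$.

**Unidirectional similarity:** The second notion of Koke et al. (2024) compares $e^{-tL}J^\uparrow$ with $J^\uparrow e^{-t\underline L}$. It requires cell-wise constant signals to remain nearly cell-wise constant. If they remain exactly so, the partition is lumpable and summed weights give zero error (Kemeny & Snell, 1960). This statement has no dimension-free approximate version.

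**Theorem 4.3.** For infinitely many $N$, there is a connected undirected graph with $N$ nodes of unit weight and a partition such that
$$\sup_{t\ge0}\|(Id-P)e^{-tL}P\|\le\frac C{\sqrt{\log N}},$$
while every coarse graph, directed or not, satisfies
$$\sup_{t\ge1}\|(e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow)P\|>\frac1{100}.$$

**Directed graphs:** Here the eigenvalue bound of Dmitriev & Dynkin (1946) gives an obstruction, even when $L$ is normal.

**Theorem 4.4.** Partition the unweighted directed cycle of even length $N\ge70$ into pairs of consecutive nodes. Then $\gamma(s)\le1/\sqrt s$ for all $s>0$. Nevertheless, every coarse graph, directed or not, has $\eta(t)>1/100$ at some time $t\ge N^2/(2\pi^2)$.

## 5. Conclusion

On a connected undirected graph, one time scale decides whether a prescribed partition carries a coarse graph that stays similar at all later times. That graph may need new edges and modified node weights. The worst-case relation between $\gamma(T)$ and $\operatorname{opt}(T)$ is logarithmic. Its exponent lies between $1/2$ and $2$, and we have not determined it.

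## A. Proof of Theorem 3.4

Multiplying all edge weights by $T$ reduces this appendix and the next to $T=1$. Write $q(f)=\mathcal D(f)+\|f\|^2$. It suffices to treat real signals. Quadratic forms act on vector-valued signals by summation over coordinates.

### A.1. Truncation at a Variable Scale

Gaussian kernels truncate Euclidean distances at a fixed scale (Schoenberg, 1938; Mendel & Naor, 2004). We need a scale that depends on the node. We use a weighted form of the positive definite kernel $1/\cosh(\mathrm{dist})$ on hyperbolic space (Faraut & Harzallah, 1974).

**Lemma A.1.** Let $F:\mathcal G\to\mathbb R^k$ and $r:\mathcal G\to[0,\infty)$. Put $D_{xy}=|F_x-F_y|^2$ and $S_{xy}=r_x^2+r_y^2$. There are Euclidean vectors $\Xi_x$ with $|\Xi_x|=r_x$ and
$$\tfrac12\min\{D_{xy},S_{xy}\}\le|\Xi_x-\Xi_y|^2\le D_{xy}+2(r_x-r_y)^2 .$$

*Proof.* The kernel
$$\frac{2r_x^2r_y^2}{S_{xy}+D_{xy}}=2\int_0^\infty\big(r_x^2e^{-sr_x^2}\big)\big(r_y^2e^{-sr_y^2}\big)e^{-sD_{xy}}\,ds,$$
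read as zero if $r_xr_y=0$, is positive semidefinite because Gaussian kernels are. Let it be the Gram matrix of the $\Xi_x$. Then $|\Xi_x|=r_x$. The case $S_{xy}=0$ is trivial. Otherwise,
$$|\Xi_x-\Xi_y|^2=\frac{S_{xy}D_{xy}}{S_{xy}+D_{xy}}+\frac{(r_x^2-r_y^2)^2}{S_{xy}+D_{xy}} .$$
The first term lies between $\frac12\min\{D_{xy},S_{xy}\}$ and $D_{xy}$. The second is at most $2(r_x-r_y)^2$. □

### A.2. Splitting the Pairs in a Cell

For distinct $x,y$ in a common cell $R$, put $h_{xy}=\mu_x\mu_y/\mu(R)$. Sums involving $h$ run over these unordered pairs, so that $\sum_RV_R(f)=\sum h_{xy}(f_x-f_y)^2$. Applying (1) to $\Xi$ gives, for all $F$ and $r$,
$$\sum h_{xy}\min\{D_{xy},S_{xy}\}\le2\delta^2\mathcal D(F)+4\delta^2q(r).\tag{2}$$

We claim that there are numbers $\theta_{xy}=\theta_{yx}\in[0,1]$ such that, for all signals $f,g$,
$$\sum h_{xy}\Big[\theta_{xy}(f_x-f_y)^2+(1-\theta_{xy})(g_x^2+g_y^2)\Big]\le2\delta^2\mathcal D(f)+4\delta^2q(g).\tag{3}$$

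The left side minus the right side is a quadratic form $B_\theta$ in $(f,g)$. These forms make up a compact convex set. If none is negative semidefinite, separation from the negative semidefinite cone gives a positive semidefinite matrix with positive pairing against every $B_\theta$. Decomposing it into rank-one matrices gives pairs $(f^i,g^i)$ with
$$\sum_iB_\theta(f^i,g^i)>0\quad\text{for all }\theta.$$
Set $F=(f^i)_i$ and $r_x=|(g_x^i)_i|$. The reverse triangle inequality gives $q(r)\le\sum_iq(g^i)$. Minimizing over $\theta$ now contradicts (2), which proves the claim.

### A.3. Extracting the Cores

Put $\theta_{xx}=1$. For $x\in R$, define
$$d_x=\sum_{y\in R}\frac{\mu_y}{\mu(R)}(1-\theta_{xy}),\qquad e_x=\sum_{y\in R}\frac{\mu_y}{\mu(R)}\theta_{xy}(f_x-f_y)^2 .$$
Taking $f=0$ or $g=0$ in (3) yields
$$\sum_x\mu_xd_xg_x^2\le4\delta^2q(g),\qquad\sum_x\mu_xe_x\le4\delta^2\mathcal D(f).$$
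Let $\mathcal K_0=\{x:d_x\le1/4\}$. Then $\|\mathbb 1_{\mathcal K_0^c}f\|^2\le16\delta^2q(f)$.

For $x,x'\in\mathcal K_0\cap R$, the weighted mean of $\min\{\theta_{xy},\theta_{x'y}\}$ over $y\in R$ is at least $1-d_x-d_{x'}\ge1/2$. Multiply
$$(f_x-f_{x'})^2\le2(f_x-f_y)^2+2(f_{x'}-f_y)^2$$
by this minimum and average over $y$. This gives $(f_x-f_{x'})^2\le4(e_x+e_{x'})$. Since $V_A(f)=\frac1{2\mu(A)}\sum_{x,x'\in A}\mu_x\mu_{x'}(f_x-f_{x'})^2$, we obtain
$$\sum_RV_{\mathcal K_0\cap R}(f)\le4\sum_x\mu_xe_x\le16\delta^2\mathcal D(f).$$

Form $\mathcal K$ by deleting from $\mathcal K_0$ all cells with $\mu(\mathcal K_0\cap R)<\mu(R)/2$. The last bound persists. For any $A\subseteq R$,
$$\mu(A)|f_R|^2\le2\|\mathbb 1_Af\|^2+2V_R(f).\tag{4}$$
On a deleted cell, (4) with $A=R\setminus\mathcal K_0$ gives
$$\|\mathbb 1_Rf\|^2=V_R(f)+\mu(R)|f_R|^2\le5V_R(f)+4\|\mathbb 1_{R\setminus\mathcal K_0}f\|^2 .$$
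Summing over cells, we find $\|\mathbb 1_{\mathcal K^c}f\|^2\le(5+4\cdot16)\delta^2q(f)$. □

## B. Proof of Theorem 3.2

If $\delta=0$, all cells are singletons and we take $\underline G=G$. If $\delta>1/100$, we take summed weights. Then $\eta\le2$, and the theorem holds for $c\le1/100$ and large $C$. Assume from now on that $0<\delta\le1/100$.

### B.1. Construction of the Coarse Graph

Take $\mathcal K$ from Theorem 3.4 and a small $\zeta\in(0,1]$. Define new node weights $m$ on $\mathcal G$ as follows.

- On a cell with empty core, put $m_x=\zeta\mu_x$.
- On any other cell, put $m_x=c_R\mu_x$ on the core and $m_x=c_R\zeta\mu_x$ off it. Choose $c_R\in[1,2]$ so that $m(R)=\mu(R)$.

Thus $0<m\le2\mu$ and $m(R)\le\mu(R)$. A subscript $m$ indicates that $m$ replaces $\mu$. Edge weights and energy are unchanged.

**Lemma B.1.** If $\zeta$ is small enough, then for all $f$,
$$\|f-P_mf\|_m^2\le33\delta^2\mathcal D(f),\tag{5}$$
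$$\|f-P_mf\|^2\le3\delta^2q(f),\tag{6}$$
$$\sum_x|\mu_x-m_x||f_x|^2\le351\delta^2q(f).\tag{7}$$

*Proof.* For (5), approximate $f$ on each cell by its mean on the core, or by $f_R$ if the core is empty. The cores contribute at most $32\delta^2\mathcal D(f)$. The other nodes contribute at most $\zeta$ times a fixed positive semidefinite form that vanishes on constants. Since $G$ is connected, this is at most $\delta^2\mathcal D(f)$ for small $\zeta$.

On cells with empty core, $P_mf=Pf$. On the others, Jensen's inequality gives $\mu(R)|(P_mf)_R-f_R|^2\le2V_R(f)$. Hence $\|f-P_mf\|^2\le3\|f-Pf\|^2$, which proves (6).

We have $|\mu-m|\le\mu$ everywhere. On a core, $m-\mu$ is non-negative and has total at most $\mu(R\setminus\mathcal K)$. By (4), the core contributes to (7) at most
$$2V_R(f)+2\mu(R\setminus\mathcal K)|f_R|^2\le6V_R(f)+4\|\mathbb 1_{R\setminus\mathcal K}f\|^2 .$$
Including the nodes outside $\mathcal K$, the total is at most $(6+5\cdot69)\delta^2q(f)$. □

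Since $\delta\le1/100$, inequality (7) implies
$$\|f\|^2\le2\|f\|_m^2+8\delta\mathcal D(f).\tag{8}$$

The matrix $S=(Id+\delta L_m)^{-1}$ is stochastic, has positive entries and is self-adjoint with respect to $m$. Define $\underline G$ by
$$\underline\mu_R=m(R),\qquad\underline w_{RR'}=\delta^{-1}\langle\mathbb 1_R,S\mathbb 1_{R'}\rangle_m .$$
This graph is connected and undirected. Identifying coarse signals with cell-wise constant signals on $G$, we have
$$\underline Lu=\delta^{-1}P_m(u-Su).$$

Theorem 3.4 and $(1+\lambda)e^{-\lambda}\le1$ give $\|\mathbb 1_{\mathcal K^c}e^{-L/2}\|^2\le69\delta^2$. Taking adjoints, a cell with empty core satisfies $\langle\mathbb 1_R,e^{-L}\mathbb 1_R\rangle\le69\delta^2\mu(R)$. This proves the second statement.

### B.2. Comparison of Resolvents

**Lemma B.2.** Let $z\ne0$ with $|\arg z|\le3\pi/4$, and put $\lambda=|z|$. Then
$$\|J^\uparrow(\underline L+z)^{-1}J^\downarrow\|\lesssim\frac1\lambda,\qquad\|(L+z)^{-1}-J^\uparrow(\underline L+z)^{-1}J^\downarrow\|\lesssim\frac{\delta(1+\lambda)}\lambda .$$

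*Proof.* We use $|a+zb|\ge(a+\lambda b)/3$ for $a,b\ge0$. Let $\|f\|=1$ and set
$$u=(\underline L+z)^{-1}Pf,\qquad F=Su,\qquad h=L_mF=(u-F)/\delta .$$
Also set $g=Pf-zu$ and $e=F-P_mF$. The equation for $u$ says $P_mh=g$. Since $u$ is cell-wise constant,
$$h=g-e/\delta,\qquad u-F=\delta g-e.\tag{9}$$

*A priori bounds.* Pairing the equation for $u$ with $u$ gives
$$\mathcal D(F)+\delta\|h\|_m^2+z\|u\|_m^2=\langle u,Pf\rangle_m .$$
As $\|Pf\|_m\le1$, it follows that $\|u\|_m\le3/\lambda$ and $\mathcal D(F)\le9/\lambda$. Furthermore,
$$\|F\|_m\le\|u\|_m,\qquad\delta\mathcal D(F)=\langle F,u-F\rangle_m\le\|u\|_m^2 .$$
By (8) and (6),
$$\|F\|\lesssim1/\lambda,\qquad\|e\|\lesssim\min\{1,\delta(1+\lambda)\}/\lambda .$$
Equation (9) gives $(1+\delta z)u=F-e+\delta Pf$, so
$$\|u\|\lesssim\frac{1/\lambda+\delta}{1+\delta\lambda}=\frac1\lambda .$$
This is the first claim. It yields $\|g\|\lesssim1$, and then (9) gives
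$$\|u-F\|\lesssim\delta(1+\lambda)/\lambda.\tag{10}$$

*The error.* Put $\phi=F-(L+z)^{-1}f$ and $\mathcal N^2=\mathcal D(\phi)+\lambda\|\phi\|^2$. Since $\langle\phi,LF\rangle=\langle\phi,h\rangle_m$, equation (9) gives
$$\begin{aligned}\mathcal D(\phi)+z\|\phi\|^2={}&\big[\langle\phi,g\rangle_m-\langle\phi,g\rangle\big]-\langle\phi-P\phi,f\rangle\\&+z\langle\phi,F-u\rangle-\delta^{-1}\langle\phi-P_m\phi,e\rangle_m .\end{aligned}$$
We bound the four terms.

- The first two are $O(\delta\sqrt{q(\phi)})$, by (7), $|\mu-m|\le\mu$ and (1). Here $q(\phi)\le(1+\lambda)\mathcal N^2/\lambda$.
- The third is $O(\delta(1+\lambda)\mathcal N/\sqrt\lambda)$, by (10).
- The fourth has modulus at most $33\delta\sqrt{\mathcal D(\phi)\mathcal D(F)}\lesssim\delta\mathcal N/\sqrt\lambda$, by (5) applied to $\phi$ and $F$.

The left side has modulus at least $\mathcal N^2/3$. Hence $\|\phi\|\le\mathcal N/\sqrt\lambda\lesssim\delta(1+\lambda)/\lambda$. Adding (10) proves the second claim. □

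The fourth term is where the cores are needed. A zeroth order term in (5) would spoil its bound as $\lambda\to0$.

### B.3. Comparison of Diffusion Flows

Let $\Gamma$ consist of the rays $\arg z=\pm3\pi/4$ with $|z|\ge1/t$, joined by the arc $|z|=1/t$ through the positive axis. Orient it upwards. Then
$$e^{-tL}=\frac1{2\pi i}\int_\Gamma e^{tz}(L+z)^{-1}dz,$$
and likewise for $\underline L$. By scaling,
$$\int_\Gamma|e^{tz}|\frac{|dz|}{|z|}\lesssim1,\qquad\int_\Gamma|e^{tz}||dz|\lesssim\frac1t .$$
The two bounds of Lemma B.2 give $\eta(t)\lesssim1$ and $\eta(t)\lesssim\delta(1+1/t)$. This proves the first statement.

### B.4. Comparison of Eigenvalues

For $0<\lambda\le2$, consider the form
$$\mathcal D(F)+\delta^{-1}\|F-u\|_m^2-\lambda\|u\|_m^2,$$
where $u$ is cell-wise constant. It is positive definite in $F$ alone and in $u$ alone. Minimizing over either variable therefore preserves the number of negative eigenvalues.

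Minimizing over $F$ gives $\langle u,(\underline L-\lambda)u\rangle_m$. With $\lambda'=\lambda/(1-\delta\lambda)$, minimizing over $u$ gives
$$\mathcal D(F)+(\delta^{-1}+\lambda')\|F-P_mF\|_m^2-\lambda'\|F\|_m^2 .$$
By (5) and (7), this differs from $\mathcal D(F)-\lambda\|F\|^2$ by at most $C\delta(\mathcal D(F)+\lambda\|F\|^2)$.

Let $n(\lambda)$ and $\underline n(\lambda)$ count eigenvalues strictly below $\lambda$. For small $\delta$, the number $\kappa=(1+C\delta)/(1-C\delta)$ lies in $(1,2)$, and we have shown
$$n(\lambda/\kappa)\le\underline n(\lambda)\le n(\kappa\lambda).$$
Thus $\lambda_i/\kappa\le\underline\lambda_i\le\kappa\lambda_i$ whenever $\lambda_i\le1$. □

## C. Proofs of Corollaries 3.3 and 3.5

*Proof of Corollary 3.3.* We already know that $\gamma(T)\le\operatorname{opt}(T)\lesssim\delta(T)$. Since $(1-e^{-a})^2\le a$ for $a\ge0$,
$$\|f-Pf\|\le\gamma(s)\|f\|+\|f-e^{-sL}f\|\le\gamma(s)\|f\|+\sqrt{s\mathcal D(f)} .$$
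Hence $\delta(T)\le\gamma(s)+\sqrt{s/T}$.

Splitting the spectrum of $L$ at $a/T$ gives $\delta(T)\le e^a\gamma(T)+(1+a)^{-1/2}$. Choosing $a=\frac12\log(1/\gamma(T))$ proves the logarithmic bound. If $\gamma(T)=0$, then $P=Id$ and $\operatorname{opt}(T)=0$. □

*Proof of Corollary 3.5.* We use the layer-wise argument of Koke et al. (2024). Put $\tilde\psi_i=J^\uparrow\psi_i(\underline L)J^\downarrow$. Integrating Theorem 3.2 gives $\|\psi_i(L)-\tilde\psi_i\|\le C\beta$, and so $\|\tilde\psi_i\|\le1+C$.

The map $J^\uparrow$ commutes with $\rho$ and preserves constants. The lifted coarse features $Y^\ell$ therefore follow the layer rule with filters $\tilde\psi_i$ and input $Y^0=X$. Thus
$$\|X^\ell-Y^\ell\|\le C\beta W\|X^{\ell-1}\|+(1+C)W\|X^{\ell-1}-Y^{\ell-1}\| .$$
Together with $\|X^\ell\|\le W\|X^{\ell-1}\|+B$, induction proves the claim. □

## D. Proof of Proposition 3.6

We have $\|f-Pf\|^2\le\sigma(|f_x|^2+|f_y|^2)\le2\sigma q(f)$, so $\delta(1)\le\sqrt{2\sigma}$. Let $\chi$ be $1$ on $\{1,x,2\}$ and $-1$ elsewhere. Then
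$$\|\chi\|^2=4+2\sigma,\qquad\mathcal D(\chi)=4\sigma^2,\qquad\|\chi-P\chi\|=\sqrt{2\sigma}.$$
Since $\|\chi-e^{-L}\chi\|\le2\sigma$, we get $\gamma(1)\gtrsim\sqrt\sigma$ for small $\sigma$. The bounds $\gamma\le\operatorname{opt}\lesssim\delta$ give the stated orders.

Also $\lambda_1\le\sigma^2$. Deleting the edge $xy$ leaves two halves with eigenvalues $0,1,1+2/\sigma$, so $\lambda_2\ge1$. It follows that $\sigma(L+\sigma)^{-1}$ is within $O(\sigma)$ of the projection onto the span of $\mathbb 1$ and $\chi$.

*First statement.* Let $\varepsilon=\sup_{t\ge1}\eta(t)$ and
$$H=\sigma(\underline L+\sigma)^{-1}=\int_0^\infty\sigma e^{-\sigma t}e^{-t\underline L}dt .$$
Times $t<1$ contribute at most $\sigma$ to each entry. Comparing entries with those for $L$ gives
$$H_{12},H_{34}\ge\tfrac12-\varepsilon-O(\sigma),\qquad0\le H_{14},H_{32}\le\varepsilon+O(\sigma).$$
All coarse edges meet $R=\{x,y\}$. For distinct $i,j\in\{1,2,3,4\}$, row $i$ of $(\underline L+\sigma)H=\sigma Id$ gives $H_{ij}=a_iH_{Rj}$, with $a_i$ independent of $j$. Hence $H_{12}H_{34}=H_{14}H_{32}$, which forces $\varepsilon\ge\frac14-O(\sigma)$.

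*Second statement.* Since $1-e^{-\tau\lambda}\ge\tau\lambda/(1+\lambda)$, cell-wise constant signals satisfy
$$\langle u,(Id-A_\tau)u\rangle\ge\tau\min_F\big(\mathcal D(F)+\|F-u\|^2\big).$$
Apply Cauchy–Schwarz along $u_i,F_i,F_x,u_R$, using $F_y$ when $i=3,4$. This bounds $|u_i-u_R|^2$ by $2+1/\sigma$ times the minimum. On mean-zero signals we therefore have $0\preceq A_\tau\preceq1-\tau\sigma/12$.

The error at $t=j\tau$ is thus at least $e^{-t\sigma^2}-e^{-t\sigma/12}$. Choose $t$ within distance one of $\sigma^{-3/2}$. □

## E. Proof of Theorem 4.1

### E.1. The Graph

There are three arms $i=1,2,3$, with nodes $(i,j)$ of weight $2^j$ for $1\le j\le d$. For $j\ge2$, join $(i,j-1)$ to $(i,j)$ with weight $2^j$.

Add nodes $x_1,x_2,x_3$ of weight $1/3$, joined pairwise with weight $d$. Join every $x_k$ to every $(i,1)$ with weight $2/3$, and join $x_i$ to $(i,d)$ with weight one. The only cell that is not a singleton is $o=\{x_1,x_2,x_3\}$.

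Let $L_0$ be the Laplacian for summed weights, and let $\pi$ denote the summed node weights. Its diagonal entries are at most $9$, so $\|L_0\|\le18$.

Put $Q=Id-P$. Only the edges from $x_i$ to $(i,d)$ contribute to $QLP$, and they give $\|QLP\|^2\le3\cdot2^{-d}$. On the range of $Q$, we have $QLQ\succeq9d$. Duhamel's formula for $L$ and $PLP+QLQ$ gives, for $s\le1$,
$$\gamma(s)\le\|e^{-sL}-J^\uparrow e^{-sL_0}J^\downarrow\|\le e^{-9sd}+\sqrt3\,2^{-d/2}\le3e^{-sd/3}.\tag{11}$$

Let $M=\sum_{j=1}^d2^j$ and $\kappa=1/(3d+3)$. For $a\in\mathbb R^3$ with sum zero, put $f(i,j)=a_i(1-2^{-j})$ and $f(x_i)=\kappa a_i$. This signal has mean zero, and
$$\mathcal D(f)\le\big(1+2\kappa^2+3d\kappa^2+(1-\kappa)^2\big)|a|^2=(2-\kappa)|a|^2 .$$
Also $\|f\|^2\ge(M-2d)|a|^2$. These signals form a two-dimensional space, so
$$\lambda_2\le\frac{2-\kappa}{M-2d}.\tag{12}$$

### E.2. Time One Constrains the Coarse Weights

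Suppose that a coarse graph has $\eta(t)\le\varepsilon=c_0/d^2$ for all $t\ge1$. Here $c_0$ is a small absolute constant and $d$ is large. By (11), $\|e^{-\underline L}-e^{-L_0}\|\le2\varepsilon$ in the norm given by $\pi$.

The matrix $e^{-L_0}$ is self-adjoint with spectrum in $[e^{-18},1]$, and $\underline L$ has real spectrum. Cauchy's formula for the principal logarithm on a fixed contour gives $\|\underline L-L_0\|\lesssim\varepsilon$. Thus
$$|(\underline L-L_0)_{RR'}|\lesssim\varepsilon\sqrt{\pi_{R'}/\pi_R}.\tag{13}$$

Write $(i,0)=o$. By (13), rates between consecutive nodes of an arm have relative error $O(\varepsilon)$. Scale all coarse weights by a common factor so that $\underline\mu_o=1$. Symmetry of the edge weights then gives
$$\underline\mu_R=\pi_R(1+O(\varepsilon d)),\qquad\underline w_{(i,j-1),(i,j)}=2^j(1+O(\varepsilon d)).\tag{14}$$

For $j\ge2$, let $p_{ij}$ be the coarse edge weight between $o$ and $(i,j)$, and put $p_i=\sum_jp_{ij}$. Row $o$ of (13), including its diagonal entry, gives
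$$p_1+p_2+p_3=3+O(\varepsilon),\qquad\sum_jp_{ij}2^{-j/2}\lesssim\varepsilon d.\tag{15}$$

### E.3. The Coarse Graph Relaxes Too Quickly

For a real coarse signal $u$, put $a_i=u_{i,d}$ and $A_i=\sum_{j=1}^d2^j(u_{i,j}-u_{i,j-1})^2$. Cauchy–Schwarz gives $(u_{i,j}-a_i)^2\le2^{-j}A_i$ for $0\le j\le d$. Hence
$$(u_{i,j}-u_o)^2\ge(a_i-u_o)^2-2\cdot2^{-j/2}A_i .$$
By (14) and (15), the coarse energy satisfies
$$\begin{aligned}\underline{\mathcal D}(u)&\ge\sum_i\big[(1-C\varepsilon d)A_i+p_i(a_i-u_o)^2\big]\\&\ge(1-C\varepsilon d)\sum_ib_i(a_i-u_o)^2,\end{aligned}$$
where $b_i=1+3p_i/(p_1+p_2+p_3)$. The $b_i$ are at least one and sum to six, so we may assume $b_1\in[2,4]$.

Restrict to the codimension-two space on which $a=\alpha(2,-1,-1)$ for some $\alpha$. Minimizing over $u_o$ gives
$$\sum_ib_i(a_i-u_o)^2\ge\frac{b_1(6-b_1)}6\cdot9\alpha^2\ge2|a|^2 .$$
Compare $u$ with the signal equal to $a_i$ on arm $i$ and to $a_1$ at $o$. This gives
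$$\|u\|_\pi\le\sqrt{M+1}\,|a|+C\sqrt{d\,\underline{\mathcal D}(u)} .$$
Since $M$ grows exponentially in $d$, the min-max principle and (14) yield $\underline\lambda_2\ge(1-C\varepsilon d)\,2/M$. By (12),
$$\underline\lambda_2/\lambda_2\ge1+\frac1{7d}-C\varepsilon d .$$

At $t=1/\lambda_2\ge1$, the third singular value of $e^{-tL}$ is $1/e$. By (14), that of $J^\uparrow e^{-t\underline L}J^\downarrow$ is at most $(1+C\varepsilon d)e^{-\underline\lambda_2/\lambda_2}$. Weyl's inequality gives $\varepsilon\ge c/d-C\varepsilon d$, which is false for small $c_0$. □

## F. Proof of Theorem 4.2

Let $k>144$ and $\sigma=k^{-1/2}$. Take a path of $k$ unit-weight nodes with edge weights $\zeta$. Attach to each node a pendant node of weight $\sigma$ by an edge of weight one. The pendant nodes form one cell $R$, and the other cells are singletons. As in Appendix D, $\delta(1)^2\le2\sigma$. Moreover, $\lambda_{k-1}\le4\zeta$ and $\lambda_k\ge1/\sigma$.

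Fix $k$. Suppose that, along a sequence $\zeta\to0$, there are coarse graphs with summed node weights and $\sup_{t\ge1}\eta(t)\le1/2$. Weyl's inequality at times $1/(40\zeta)$ and $1$ gives
$$\underline\lambda_{k-1}\le40\zeta,\qquad\underline\lambda_k\ge1/2 .$$

Take $t=\zeta^{-1/2}$. Then $e^{-tL}$ converges to the projection $E$ that averages each node with its pendant. A subsequence of $e^{-t\underline L}$ converges to a stochastic orthogonal projection $\underline E$ of rank $k$. Such a projection averages over $k$ classes of cells.

There are $k+1$ cells, so the class of $R$ contains at most one other cell. Its lifted indicator $u$ satisfies $\|u\|^2\ge\sqrt k$ and $\|Eu\|^2\le k\sigma^2+2=3$. Therefore
$$\|E-J^\uparrow\underline EJ^\downarrow\|\ge1-\sqrt3\,k^{-1/4}>\tfrac12,$$
a contradiction. □

## G. Proof of Theorem 4.3

### G.1. The Graph

Let $d\ge4$. Join the roots of two unweighted complete binary trees of depth $d$ by an edge. Label the levels $(\pm,j)$ for $0\le j\le d$. Take $d$ disjoint copies of this graph. In copy $j$, delete all edges between levels $(+,j-1)$ and $(+,j)$. A cell is the union of one level over all copies. There are $N=d(2^{d+2}-2)$ nodes and $n=2d+2$ cells.

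Finally, add weight $\zeta/N$ between every pair of nodes, with $0<\zeta\le1/10$ chosen below. This connects the graph and multiplies the flow of mean-zero signals by $e^{-\zeta t}$. It suffices to prove the first claim for $\zeta=0$.

### G.2. Cell-wise Constant Signals Stay Nearly So

In each copy, the Laplacian preserves level-wise constant signals. Denote its restriction in copy $j$ by $L_j$, and that of the uncut tree by $L_*$. These act on the path of levels with node weights $2^j$, whose norm we use for signals on that path. Then $\|J^\uparrow u\|^2=d\|u\|^2$ and
$$\ell_t(u)^2:=\|(Id-P)e^{-tL}J^\uparrow u\|^2=\min_v\sum_j\|e^{-tL_j}u-v\|^2 .$$
It suffices to show $\ell_t(u)\lesssim\|u\|$.

Suppose that $u$ vanishes on both leaf levels. On either side put $y_j=2^{j/2}u_j$. The energy of that side is
$$\sum_{j=1}^d|y_j-\sqrt2y_{j-1}|^2\ge(\sqrt2-1)^2\sum_{j=0}^d|y_j|^2 .$$
Hence $\lambda_2(L_*)\ge1/6$. Let $U$ be the span of the eigenvectors of $L_*$ with index at least two.

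The single-edge Laplacians $E_j=L_*-L_j$ satisfy $\|E_j\|=3$ and $\sum_jE_j\preceq L_*\preceq6$. Thus $\sum_j\|E_jv\|^2\le18\|v\|^2$. For $u\in U$, Duhamel's formula and Minkowski's inequality give
$$\ell_t(u)\le\Big(\sum_j\|e^{-tL_j}u-e^{-tL_*}u\|^2\Big)^{1/2}\le\sqrt{18}\int_0^\infty e^{-s/6}ds\ \|u\|\le26\|u\| .$$

Let $\chi=\pm1$ on the two trees. Let $\chi_j$ be $1$ on the levels $(+,i)$ with $i\ge j$ and $-1$ elsewhere. Since $L_j\chi_j=0$,
$$\ell_t(\chi)^2\le\sum_j\|e^{-tL_j}\chi-\chi\|^2\le\sum_j\|\chi-\chi_j\|^2\le2\|\chi\|^2.\tag{16}$$

Write $\chi=\varphi+u$, where $u\in U$ and $\varphi$ is an eigenvector for $\lambda_1(L_*)$. Then $\|u\|^2\le6\langle\chi,L_*\chi\rangle=24\le\|\chi\|^2/2$. The two preceding bounds give $\ell_t(\varphi)\lesssim\|\varphi\|$. Finally, $\ell_t$ vanishes on constants. The constants, $\varphi$ and $U$ give an orthogonal decomposition, so the first claim follows.

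### G.3. No Coarse Graph Is Similar

Suppose that a coarse graph violates the second claim. The matrix $3Id-L_j$ has non-negative entries. Expanding its exponential shows that entries of $e^{-L_j}$ between equal or adjacent levels are at least $e^{-3}$, except across the deleted edge. The corresponding entries of $J^\downarrow e^{-L}J^\uparrow$ are at least
$$e^{-\zeta}(1-1/d)e^{-3}>0.03 .$$
Adjacent cells differ in weight by a factor of at most two. The same entries of $e^{-\underline L}$ are therefore at least $0.03-\sqrt2/100>0.01$.

All entries of the stochastic matrix $e^{-n\underline L}$ are then at least $100^{-n}$. So there is a time $t_*\ge1$, depending only on $d$, at which $e^{-t_*\underline L}\chi$ has oscillation at most $1/10$. Since $J^\uparrow\chi$ has mean zero, the lift of this signal is at distance at least $0.9\|J^\uparrow\chi\|$ from $J^\uparrow\chi$.

Choose $\zeta=1/(10t_*)$. By (16),
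$$\|e^{-t_*L}J^\uparrow\chi-J^\uparrow\chi\|\le\big(\sqrt{2/d}+0.1\big)\|J^\uparrow\chi\|\le0.81\|J^\uparrow\chi\| .$$
The error at $t_*$ is at least $0.09$, a contradiction. □

## H. Proof of Theorem 4.4

The Laplacian is normal, with eigenvalues $1-e^{2\pi ij/N}$. For $g=e^{-sL}f$,
$$\|g-Pg\|^2\le\tfrac12\sum_x|g_{x+1}-g_x|^2=\operatorname{Re}\langle g,Lg\rangle\le\|f\|^2/s .$$
This proves the first claim.

For the second, we use the theorem of Dmitriev & Dynkin (1946) in the following form. Every eigenvalue $\xi$ of a directed graph Laplacian on $n\ge2$ nodes satisfies
$$|\operatorname{Im}\xi|\le\cot(\pi/n)\operatorname{Re}\xi .$$

Put $\alpha=1-\cos(2\pi/N)$, $\omega=\sin(2\pi/N)$ and $T=1/\alpha\ge N^2/(2\pi^2)$. Suppose that $\eta\le1/100$ on $[T,2T]$. On this interval, the eigenvalues of $e^{-tL}$ have modulus $1$, modulus $e^{-t/T}$, or modulus at most $e^{-3t/T}$. These three groups are more than $0.13$ apart.

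Since $e^{-tL}$ is normal, every matrix within $1/100$ of it has its spectrum within $1/100$ of that of $e^{-tL}$. By continuity along the segment from $e^{-TL}$ to $J^\uparrow e^{-T\underline L}J^\downarrow$, the latter has an eigenvalue near the middle group. It equals $e^{-T\xi}$ for an eigenvalue $\xi$ of $\underline L$, and $T\operatorname{Re}\xi\le1.03$.

By continuity in $t$, the number $e^{-t\xi}$ stays within $1/100$ of $\{e^{-t(\alpha\pm i\omega)}\}$ throughout $[T,2T]$. Its real part therefore alternates in sign at consecutive multiples of $\pi/\omega$. So $\cos(t\operatorname{Im}\xi)$ has at least $\omega T/\pi-2$ zeros in this interval. It has at most $T|\operatorname{Im}\xi|/\pi+1$ zeros there, which gives
$$T|\operatorname{Im}\xi|\ge\omega T-3\pi=\cot(\pi/N)-3\pi\ge N/\pi-1-3\pi .$$
The Dmitriev–Dynkin bound now yields $1.03\,n\ge N-33$. This is false for $n=N/2$ and $N\ge70$. □
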